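# Nonsmooth Frank-Wolfe at the Smooth Rate using Gaussian Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe methods (FW) solve trace-norm constrained problems by adding one rank-one matrix per iteration. A smooth objective needs $O(1/\epsilon)$ iterations. For separable nonsmooth objectives, the existing FW guarantees are of order $1/\epsilon^2$ and involve a Frobenius-norm constant that can be polynomially large in the dimension.

We propose a randomized variant that needs $O(\kappa\min\{\kappa,\Delta+1\}\log((m+n)\kappa))$ iterations on $m\times n$ matrices. Here $\Delta$ is the largest number of nonsmooth terms in a row or column, and $\kappa$ is the inverse accuracy, scaled by the radius and a trace-norm Lipschitz constant. We also prove that, apart from the logarithm, no method using rank-one updates has a better worst-case bound.

## 1 Introduction

This paper concerns the problem

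$$
f^*=\min_{X\in\mathbb R^{m\times n},\ \|X\|_{\rm tr}\le\delta} f(X),\qquad f(X)=g(X)+\sum_{(i,j)\in\Omega}f_{ij}(X_{ij}),\tag{1}
$$

where $g$ is smooth and convex and each $f_{ij}$ is convex and $L_{ij}$-Lipschitz. Matrix completion with an $\ell_1$, hinge or quantile loss has this form, as does estimation with an entrywise $\ell_1$ penalty.

Cheung and Li [2017] treat separable objectives with the FWUA algorithm, which replaces the gradient by the slope of a Chebyshev affine approximation. With the other constants fixed, their main theorem gives accuracy $\epsilon$ after $O(mn/\epsilon^2)$ iterations. For $g=0$, the best FW bound we know of is $O(\delta^2\|L\|_F^2/\epsilon^2)$, where $L=(L_{ij})$.

We improve these bounds on the trace-norm ball in two ways, at the price of one logarithm. First, $\|L\|_F$ is replaced by the operator norm $\|L\|$, which can reduce the count by a factor of $\min\{m,n\}$. Second, the exponent of $1/\epsilon$ drops from two to one, with a coefficient that depends on the number of nonsmooth terms per row and column. A lower bound on the rank of approximate solutions shows that the combined bound is tight up to the logarithm.

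## 2 Background

### 2.1 Frank-Wolfe for Nonsmooth Functions

A FW iteration has the form $X^{(k+1)}=X^{(k)}+\alpha^{(k)}(S^{(k)}-X^{(k)})$. On the trace-norm ball, the atom $S^{(k)}$ has rank one and is usually a leading singular pair of a slope matrix. The iteration count therefore also bounds the rank of the solution.

We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector.

**Assumption 2.1.** The terms of (1) satisfy the following.

(a) Each $f_{ij}:\mathbb R\to\mathbb R$ is convex and $L_{ij}$-Lipschitz, with $L_{ij}>0$. We set $L_{ij}=0$ outside $\Omega$.

(b) The function $g$ is convex and differentiable. For all $X,Y$, we have $\|\nabla g(X)\|\le G$ and $\|\nabla g(X)-\nabla g(Y)\|\le (G/\delta)\|X-Y\|_{\rm tr}$.

Taking $g=0$ covers every objective in the theorem of Cheung and Li, without their differentiability conditions. The regularizer $\lambda\|P_{\Omega^c}(X)\|_F^2$ in their completion experiment is covered with $G=2\lambda\delta$. For this, continue $x\mapsto x^2$ linearly beyond $x=\delta$, which changes nothing on the feasible set.

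Let $\Delta$ be the largest number of elements of $\Omega$ in one row or column. Given a bound $\Lambda\ge\|L\|+G$, put

$$
d=m+n,\qquad \kappa=\delta\Lambda/\epsilon .
$$

Subgradients of $f$ have operator norm at most $\Lambda$, so $f$ is $\Lambda$-Lipschitz in the trace norm. We assume $\kappa\ge1$, since otherwise $X=0$ is accurate enough.

### 2.2 Existing Work

For this comparison take $g=0$ and let $\kappa_F=\delta\|L\|_F/\epsilon$. Smoothing the objective gives $O(\kappa_F^2)$ FW iterations [Lan, 2013; Argyriou et al., 2014]. Thekumparampil et al. [2020] and Asgari and Neely [2022] attain this bound using subgradients, and Giang-Tran and Shafiee [2026] extend the rate to stochastic saddle-point problems. It is optimal for general domains accessed through linear minimization [Lan, 2013]. Projection methods need $O(\kappa_F)$ projections [Thekumparampil et al., 2020], but each may require a full SVD.

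With an $\ell_1$ loss, (1) is a box-spectraplex game. Jambulapati and Tian [2023] solve such games in time $\tilde O(N\kappa^{7/2})$, where $N$ is the input size and $\|L\|$ is replaced by the largest row or column sum of $L$. Following Sherman [2017], they weight a dual regularizer by the primal iterate. Our neighborhoods use the same principle.

For linear objectives with unit-diagonal constraints, rank $k$ is known to give error $O(1/k)$ [Briët et al., 2010]. Mei et al. [2017] prove such a bound for local optima and also treat identity diagonal blocks. These are the closest precedents for our rate. In (1) the pattern and the losses are arbitrary, and principal blocks of the lifted solution may be singular.

We also borrow several tools: Gaussian sketches of matrix multiplicative weights [Arora and Kale, 2007; Carmon et al., 2019], steps on a low-rank factor [Burer and Monteiro, 2003], the log-determinant bound of online regression [Azoury and Warmuth, 2001], and corrective terms in the losses of an online method [Steinhardt and Liang, 2014].

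### 2.3 Achieving a better rate

Both the structure of the objective and a new choice of atom are needed. Take $m=n$ and $\delta=1$. The nonseparable function $\|X-I/n\|_{\rm tr}$ is 1-Lipschitz in the trace norm, yet its $\epsilon$-minimizers have rank at least $(1-\epsilon)n$.

The separable function $\sum_i|X_{ii}-1/n|$ has $\Delta=\Lambda=1$ and a rank-one minimizer. However, its slope matrices are diagonal, so linear minimization may always return some $\pm e_ie_i^\top$. After $k$ such steps from zero, the error is at least $1-k/n$.

We draw Gaussian atoms, which spread over all nearly optimal directions. Their average still has sampling error of order $k^{-1/2}$. A correction of the factors reduces the resulting objective error to roughly $\Delta/k$, because each row has only $\Delta$ nonsmooth entries to repair.

## 3 Frank-Wolfe with Corrected Uniform Approximations

We replace $f$ by $X\mapsto f(\delta X)/(\delta\Lambda)$. Thus $\delta=\Lambda=1$, and the target accuracy is $1/\kappa$.

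For a symmetric $d\times d$ matrix $W$, let $\mathcal X(W)$ be twice its upper right $m\times n$ block. Then $\|\mathcal X(W)\|_{\rm tr}\le\|W\|_{\rm tr}$. Define

$$
F(W)=f(\mathcal X(W))+f_0(\operatorname{tr}W),\qquad f_0(x)=2\max\{x-1,0\}.
$$

The function $F$ is 3-Lipschitz in the trace norm. If $W\succeq0$, then $\mathcal X(W)/\max\{1,\operatorname{tr}W\}$ is feasible, and the Lipschitz property of $f$ gives

$$
f\big(\mathcal X(W)/\max\{1,\operatorname{tr}W\}\big)\le F(W).\tag{2}
$$

Given the SVD $\sum_i\nu_iu_iv_i^\top$ of a minimizer, set

$$
W^*=\tfrac12\sum_i\nu_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}+\Big(1-\sum_i\nu_i\Big)\frac Id .
$$

Then $W^*\succeq0$, $\operatorname{tr}W^*=1$ and $F(W^*)=f^*$.

### 3.1 Chebyshev Approximations

For convex $h:\mathbb R\to\mathbb R$, let $\hat h(x,\tau)=\mathbb E\,h(x+\tau U)$, with $U$ uniform on $[-1,1]$. For $\tau>0$ its derivative in $x$ is $(h(x+\tau)-h(x-\tau))/(2\tau)$. This is the slope of the best uniform affine approximation on $[x-\tau,x+\tau]$, as used by Cheung and Li. We give each entry its own radius.

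Let

$$
\mathcal L=\begin{pmatrix}I&L\\L^\top&I\end{pmatrix},\qquad 
\pi=\sum_{j=0}^{p}(\mathcal L/3)^j\mathbf 1,\qquad p=\lceil2\log d\rceil .
$$

Since $\|\mathcal L\|\le2$, the entries of $(\mathcal L/3)^{p+1}\mathbf 1$ are at most $(2/3)^{p+1}\sqrt d\le1$. Hence $\mathcal L\pi\le3\pi$ entrywise. The weights $w_{ab}=\mathcal L_{ab}\pi_b/\pi_a$ therefore satisfy

$$
\sum_bw_{ab}\le3,\qquad w_{ab}w_{ba}=\mathcal L_{ab}^2.\tag{3}
$$

The set $J_a=\{b:\mathcal L_{ab}>0\}$ has at most $\Delta+1$ elements.

Fix $\sigma=1/(200\kappa)$. For $A\succeq0$ define the radii

$$
r_0=\sigma\operatorname{tr}A,\qquad r_{ij}=\sigma\Big(\frac{\pi_b}{\pi_a}A_{aa}+\frac{\pi_a}{\pi_b}A_{bb}\Big),\quad (a,b)=(i,m+j).
$$

For $t>0$ and symmetric $B$, the smoothed objective is

$$
\Phi_{t,A}(B)=t\,g\Big(\frac{\mathcal X(B)}t\Big)+t\sum_{(i,j)\in\Omega}\hat f_{ij}\Big(\frac{\mathcal X(B)_{ij}}t,\frac{r_{ij}}t\Big)+t\hat f_0\Big(\frac{\operatorname{tr}B}t,\frac{r_0}t\Big).
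$$

For $A\succ0$ its gradient is

$$
\nabla\Phi_{t,A}(B)=\begin{pmatrix}\lambda I&\xi\\ \xi^\top&\lambda I\end{pmatrix}+\begin{pmatrix}0&\nabla g\\ \nabla g^\top&0\end{pmatrix},\tag{4}
$$

where $\xi_{ij}\in[-L_{ij},L_{ij}]$ and $\lambda\in[0,2]$ are Chebyshev slopes. This gradient has norm at most 3, and it is $\succeq I$ when $\lambda=2$.

**Theorem 3.1.** *The smoothed objectives have the following properties.*

(a) $\Phi_{t,A}(B)\ge\Phi_{t,0}(B)=tF(B/t)$. *If* $0\preceq A\preceq A'$, *then* $\Phi_{t,A'}\le\Phi_{t,A}+\frac32\sigma\operatorname{tr}(A'-A)$.

(b) $\Phi_{t+c,A}(B+cW)\le\Phi_{t,A}(B)+cF(W)$ *for* $c\ge0$.

(c) *Let $A\succ0$ and $\Phi=\Phi_{t,A}$. Write $\nabla\Phi(B')-\nabla\Phi(B)=E+E^g$ according to the two terms of (4). Then $|E_{ab}|\le2\mathcal L_{ab}$ and*

$$
\Phi(B)\ge\Phi(B')+\langle\nabla\Phi(B'),B-B'\rangle+q(E)+\frac t2\|E^g\|^2,
$$

*where* $q(E)=\frac\sigma2\sum_a\sum_{b\in J_a}A_{aa}E_{ab}^2/w_{ba}$.

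### 3.2 Corrected Slopes

We evaluate the slope after a regularized step on the factor $A^{1/2}$.

**Definition 3.2.** Let $\Phi$ be convex and differentiable, $A\succ0$ and $\gamma\ge0$. Put $B(V)=A-\gamma(VA^{1/2}+A^{1/2}V^\top)$ and

$$
\Psi(\Phi,A)=\min_{V\in\mathbb R^{d\times d}}\ \Phi(B(V))+\gamma\|V\|_F^2.\tag{5}
$$

The **corrected point** $B$ is $B(V)$ at a minimizer, and the **corrected slope** is $H=\nabla\Phi(B)$.

For $\gamma>0$, (5) is strongly convex and its optimality condition is $V=HA^{1/2}$. For $\gamma=0$ we have $B=A$. In both cases $B=A-\gamma(HA+AH)$ and

$$
\Psi(\Phi,A)=\Phi(B)+\gamma\langle H^2,A\rangle=\Phi(B)+\langle H,A-B\rangle-\gamma\langle H^2,A\rangle.\tag{6}
$$

## 4 FWGA and Convergence

Frank-Wolfe with Gaussian Atoms (FWGA) has two modes, each valid for every instance. They differ in the correction and in the scores $\ell_a$, which measure the size of a new vector $z$ relative to the accumulated matrix $A$. Below, $A_J$ denotes a principal submatrix.

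| Mode | $\gamma$ | $s$ | $\ell_a$ for $1\le a\le d$ |
|---|---|---|---|
| plain | $0$ | $1/\sigma$ | $z_a^2/(\sigma A_{aa})$ |
| corrective | $1/16$ | $\Delta+1$ | $z_{J_a}^\top(A_{J_a})^{-1}z_{J_a}$ |

In both modes let $\ell_0=\|z\|^2/\operatorname{tr}A$ and $\eta=1/(156s)$. Define diagonal matrices by $Q_0=2I$ and

$$
z^\top Q_az=8z_a^2+\sum_bw_{ba}z_b^2\qquad(1\le a\le d).
$$

By (3), $\sum_{a=0}^dQ_a\preceq13I$. With $\phi(x)=x/(1+x)$, put

$$
D(z,A)=\sum_{a=0}^d\phi(\ell_a)Q_a,\qquad\text{so that}\quad 0\preceq D(z,A)\preceq13I.
$$

**Algorithm 1 (FWGA).**

1. Set $A_1=I/d$ and $t_1=1$.
2. For $k=1,\dots,K$:
   - Let $H_k$ be the corrected slope of $(\Phi_{t_k,A_k},A_k)$. Compute a symmetric $\tilde H_k$ with $\|\tilde H_k-H_k\|\le\sigma$.
   - Let $P_k=\exp(Z_k)$, where $Z_k=-(\log d)I-\eta\sum_{j\le k}\tilde H_j-12\eta\sum_{j<k}D_j$.
   - Draw $z_k\sim N(0,\tilde P_k)$, where $\|\tilde P_k-P_k\|_{\rm tr}\le\sigma$.
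   - Set $D_k=D(z_k,A_k)$, $A_{k+1}=A_k+z_kz_k^\top$ and $t_{k+1}=\max\{t_k+1,\frac12\operatorname{tr}A_{k+1}\}$.
3. Compute $\tilde H_{K+1}$ as above. Let $y_k=(I-\gamma\tilde H_{K+1})z_k$ and $\bar A=\sum_{k\le K}y_ky_k^\top$.
4. Return $\bar X=\mathcal X(\bar A)/\max\{t_{K+1},\operatorname{tr}\bar A\}$.

The approximations $\tilde H_k$ and $\tilde P_k$ are fixed before $z_k$ is drawn. With $c_k=t_{k+1}-t_k$, the matrices $X^{(k)}=\mathcal X(A_k)/t_k$ follow the FW recursion with step $c_k/t_{k+1}$ and rank-one atom $\mathcal X(z_kz_k^\top)/c_k$. The atoms are not normalized, so feasibility is enforced at the end.

The next theorem replaces the usual curvature inequality.

**Theorem 4.1.** *Let $\Psi_k=\Psi(\Phi_{t_k,A_k},A_k)$. For every outcome of the sampling,*

$$
\Psi_{k+1}\le\Psi_k+z_k^\top(H_k+2D_k)z_k+\tfrac32\sigma\|z_k\|^2+c_kf^*-\langle H_{k+1},W^*\rangle-(c_k-1).
$$

The curvature term $2z_k^\top D_kz_k$ need not be small. Placing $D_k$ in the exponent lets us charge it to $\langle D_k,W^*\rangle$ instead, and the sum of these charges grows only logarithmically. This gives the main result, stated in the original units.

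**Theorem 4.2.** *Let Assumption 2.1 hold, and let $K\ge1$ satisfy $K\ge628\,s\kappa\log(2dK)$. In either mode, FWGA returns a feasible $\bar X$ of rank at most $K$ with $\mathbb Ef(\bar X)-f^*\le\epsilon$. With the better mode, it suffices to take*

$$
K=O\!\left(\min\Big\{\frac{\delta^2\Lambda^2}{\epsilon^2},\ \frac{(\Delta+1)\,\delta\Lambda}{\epsilon}\Big\}\log\frac{(m+n)\delta\Lambda}{\epsilon}\right).
$$

### 4.1 Cost of an Iteration

The next result counts exact arithmetic operations, Gaussian draws and evaluations of the $f_{ij}$. The notation $\tilde O$ hides powers of $\log(d\kappa)$.

**Theorem 4.3.** *Suppose also that $g$ is affine. Let $N$ be $d+|\Omega|$ plus the number of nonzero entries of $\nabla g$. With probability at least $2/3$, FWGA finds a factorization of a feasible $\epsilon$-minimizer using*

$$
\tilde O\big(N\min\{\kappa^{5/2},\ (\Delta+1)^2\kappa^{3/2}\}\big)
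$$

*operations. Drawing an atom takes $\tilde O(\sqrt\kappa)$ sparse matrix-vector products.*

The cost of an atom thus matches the standard Lanczos bound for a FW subproblem, up to logarithms.

## 5 A Matching Lower Bound

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For every integer $\Delta\ge1$ and every $0<\epsilon\le\epsilon_0$, there is an instance of (1) on which every feasible $\epsilon$-minimizer has rank at least*

$$
c\min\{\epsilon^{-2},\ \Delta/\epsilon\}.
$$

*The instance has $\delta=1$, $\Lambda=2$, $m=n=O(\epsilon^{-5})$, affine $g$, and at most $\Delta$ absolute-value losses in each row and column.*

The theorem applies to any method whose output has rank $O(K)$ after $K$ iterations, including fully corrective methods. On these instances the gap to Theorem 4.2 is a factor $O(\log(1/\epsilon))$.

**Discussion.** Consider $n\times n$ completion with the $\ell_1$ loss and $\Delta$ observations in every row and column. Then $\|L\|=\Delta$ and $\|L\|_F^2=n\Delta$. The earlier FW bound is $O((n/\Delta)\kappa^2)$, whereas ours is $O(\kappa\min\{\kappa,\Delta\}\log(n\kappa))$. For polylogarithmic $\Delta$, the running time is $\tilde O(N\kappa^{3/2})$, compared with $\tilde O(N\kappa^{7/2})$ in Jambulapati and Tian [2023].

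There is no gain in one regime. If all $n^2$ constants $L_{ij}$ are equal and $\kappa\le n$, our bound is the known one times a logarithm. Also, the theorem of Cheung and Li is deterministic and allows any convex compact domain, while ours is randomized and specific to the trace-norm ball.

## 6 Conclusion

We combined Chebyshev slopes on weighted neighborhoods with Gaussian atoms and a correction of the factors. For a bounded number of nonsmooth terms per row and column, the resulting method attains the rate of smooth FW up to a logarithm. For general patterns, the upper and lower bounds determine the worst-case number of rank-one updates within the same factor.

# Supplementary Material

## Proof of Theorem 3.1

Each scalar term of $\Phi_{t,A}$ has the form $\mathbb E\,t\,h((x+rU)/t)$. Since $f_0(x)=|x-1|+(x-1)$ and smoothing does not change affine functions, $f_0$ behaves below like a term with Lipschitz constant 1.

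(a) The first claim is Jensen's inequality. As $\mathbb E|U|=1/2$, the $(i,j)$ term is $(L_{ij}/2)$-Lipschitz in its radius. The radii are linear in $A$, and for $A\succeq0$, (3) gives

$$
r_0+\sum_\Omega L_{ij}r_{ij}=\sigma\sum_{a,b}w_{ab}A_{aa}\le3\sigma\operatorname{tr}A.
$$

Applying this to $A'-A$ proves the second claim.

(b) Convexity gives

$$
(t+c)\,h\Big(\frac{x+rU+cy}{t+c}\Big)\le t\,h\Big(\frac{x+rU}t\Big)+c\,h(y).
$$

The same holds for $g$ with $r=0$. Take expectations and sum.

(c) The entrywise bound follows from (4). Suppose a convex function $h$ on a finite-dimensional normed space has a $\beta$-Lipschitz gradient. Applying the descent lemma at $x$ to $h-\langle\nabla h(x'),\cdot\rangle$, which is minimized at $x'$, gives

$$
h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle+\frac1{2\beta}\|\nabla h(x)-\nabla h(x')\|_*^2,
$$

where $\|\cdot\|_*$ is the dual norm. Use this with $\beta=L_{ij}/r_{ij}$ for the entry terms, $\beta=1/r_0$ for the trace term, and $\beta=1/t$ for $tg(\cdot/t)$ in the trace norm. The scalar remainders sum to $q(E)$, because $w_{aa}=1$ and

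$$
\frac{r_{ij}}{L_{ij}}=\sigma\Big(\frac{A_{aa}}{w_{ba}}+\frac{A_{bb}}{w_{ab}}\Big).\qquad\blacksquare
$$

## Proof of Theorem 4.1

Drop the index $k$, and write $A'=A+zz^\top$, $t'=t+c$ and $\Phi=\Phi_{t,A}$. By construction $\operatorname{tr}A\le2t$. We change the matrix, the radii and the weight $t$ in turn.

**Step 1: adding the atom.** Let $B,H$ be the corrected point and slope of $(\Phi,A)$, and let $B',H'$ be those of $(\Phi,A')$. Write $H'-H=E+E^g$ as in Theorem 3.1(c). By (6), after discarding $-\gamma\|H'z\|^2$,

$$
\Psi(\Phi,A')\le z^\top H'z+\Phi(B')+\langle H',A-B'\rangle-\gamma\langle H'^2,A\rangle .
$$

Apply Theorem 3.1(c) and substitute $A-B=\gamma(HA+AH)$. This gives $\Psi(\Phi,A')\le\Psi(\Phi,A)+z^\top Hz+\mathcal R$, where

$$
\mathcal R=z^\top(E+E^g)z-\gamma\|(E+E^g)A^{1/2}\|_F^2-q(E)-\frac t2\|E^g\|^2.
$$

We have

$$
\|(E+E^g)A^{1/2}\|_F^2\ge\tfrac12\|EA^{1/2}\|_F^2-\|E^g\|^2\operatorname{tr}A,
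\qquad \tfrac t2-\gamma\operatorname{tr}A\ge\tfrac18\operatorname{tr}A.
$$

Let $E_a$ be row $a$ of $E$, viewed as a vector. Then $\mathcal R\le\sum_{a=0}^d\mathcal R_a$, where

$$
\mathcal R_0=\|z\|^2\|E^g\|-\frac{\operatorname{tr}A}8\|E^g\|^2,\qquad
\mathcal R_a=z_aE_a^\top z-\frac\gamma2E_a^\top AE_a-\frac\sigma2\sum_{b\in J_a}\frac{A_{aa}E_{ab}^2}{w_{ba}}.
$$

We claim that

$$
\mathcal R_a\le\min\{1,\ell_a\}\,z^\top Q_az\qquad(0\le a\le d).\tag{7}
$$

For $a=0$, the bound $\|E^g\|\le2$ gives $\mathcal R_0\le2\|z\|^2$. Maximizing over $\|E^g\|$ gives $\mathcal R_0\le2\|z\|^2\ell_0$.

For $a\ge1$, the entrywise bound on $E$ and (3) give

$$
\mathcal R_a\le\sum_b2\mathcal L_{ab}|z_az_b|\le\sum_b(w_{ab}z_a^2+w_{ba}z_b^2)\le z^\top Q_az .
$$

In the plain mode, maximizing over each $E_{ab}$ gives $\mathcal R_a\le\frac12\ell_a\sum_bw_{ba}z_b^2$. In the corrective mode, drop the last term of $\mathcal R_a$ and maximize over all vectors $E_a$ supported on $J_a$. This gives $\mathcal R_a\le z_a^2\ell_a/(2\gamma)=8z_a^2\ell_a$. Thus (7) holds.

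Since $\min\{1,x\}\le2\phi(x)$, we obtain $\mathcal R\le2z^\top Dz$.

**Step 2: enlarging the radii.** By Theorem 3.1(a) and (5),

$$
\Psi(\Phi_{t,A'},A')\le\Psi(\Phi,A')+\tfrac32\sigma\|z\|^2.
$$

**Step 3: increasing $t$.** Let $\Phi^+=\Phi_{t',A'}$, with corrected point $B^+$ and slope $H^+=H_{k+1}$ at $A'$. Form $B(V)$ from $A'$. For every $V$, convexity and Theorem 3.1(b) give

$$
\Phi^+(B^+)+\langle H^+,B(V)+cW^*-B^+\rangle\le\Phi_{t,A'}(B(V))+cf^*.
$$

Completing the square gives

$$
\langle H^+,B(V)\rangle+\gamma\|V\|_F^2\ge\langle H^+,A'\rangle-\gamma\langle(H^+)^2,A'\rangle .
$$

Add $\gamma\|V\|_F^2$ to the first inequality, use the second together with (6), and minimize over $V$. The result is

$$
\Psi_{k+1}\le\Psi(\Phi_{t,A'},A')+cf^*-c\langle H^+,W^*\rangle .
$$

It remains to show that $c\langle H^+,W^*\rangle\ge\langle H^+,W^*\rangle+c-1$. This is trivial if $c=1$. If $c>1$, then $\operatorname{tr}A'=2t'$, and

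$$
\frac{\operatorname{tr}B^+-\sigma\operatorname{tr}A'}{t'}\ge2(1-6\gamma-\sigma)\ge1 .
$$

The smoothing interval of $f_0$ then lies in $[1,\infty)$. Hence $\lambda=2$ and $H^+\succeq I$, which gives the required inequality. Combining the three steps proves the theorem. $\blacksquare$

## Proof of Theorem 4.2

Let $T=K+1$. We first prove three lemmas.

**Lemma A.1.** *Let $z$ be a centered Gaussian vector, and let $\psi,\ell$ be positive semidefinite quadratic forms in $z$. Then $\mathbb E[\psi\,\phi(\ell)]\le3\,\mathbb E[\psi]\,\mathbb E[\phi(\ell)]$.*

*Proof.* In suitable independent standard Gaussian coordinates, $\ell=\sum_i\mu_iy_i^2$ and $\psi=\sum_{i,j}c_{ij}y_iy_j$, with $\mu_i,c_{ii}\ge0$. For $x>0$ let

$$
\rho=\mathbb Ee^{-x\ell}=\prod_i(1+2x\mu_i)^{-1/2}.
$$

The off-diagonal terms vanish by symmetry, so

$$
\mathbb E[\psi e^{-x\ell}]=\rho\sum_i\frac{c_{ii}}{1+2x\mu_i}\ge\rho^3\,\mathbb E\psi .
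$$

Thus $\mathbb E[\psi(1-e^{-x\ell})]\le(1-\rho^3)\mathbb E\psi\le3(1-\rho)\mathbb E\psi$. Integrate this using $\phi(\ell)=\int_0^\infty(1-e^{-x\ell})e^{-x}dx$. $\blacksquare$

**Lemma A.2.** *For every outcome, $\sum_{k\le K}\langle D_k,W^*\rangle\le13s\log(d\operatorname{tr}A_T)$.*

*Proof.* Since $\sum_a\langle Q_a,W^*\rangle\le13$, it suffices to show $\sum_k\phi(\ell_{k,a})\le s\log(d\operatorname{tr}A_T)$ for each $a$. We use $\phi(x)\le\log(1+x)$.

For $a=0$, we have $1+\ell_{k,0}=\operatorname{tr}A_{k+1}/\operatorname{tr}A_k$, and the logarithms telescope.

For $a\ge1$ in the corrective mode, $1+\ell_{k,a}=\det(A_{k+1})_{J_a}/\det(A_k)_{J_a}$. The product over $k$ is at most $(d\operatorname{tr}A_T)^{|J_a|}$, and $|J_a|\le s$.

For $a\ge1$ in the plain mode,

$$
\phi(\ell_{k,a})\le\sigma^{-1}\phi(\sigma\ell_{k,a})\le s\log\frac{(A_{k+1})_{aa}}{(A_k)_{aa}},
$$

which again telescopes. $\blacksquare$

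**Lemma A.3.** *For every outcome,*

$$
\sum_{k\le K}\langle\tilde H_k+6D_k,P_k\rangle\le\sum_{k\le K}\langle\tilde H_k,W^*\rangle+312s\log(d\operatorname{tr}A_T).
$$

*Proof.* Put $Z_0^+=-(\log d)I$ and $Z_k^+=Z_k-12\eta D_k$, so that $Z_{k-1}^+=Z_k+\eta\tilde H_k$. Convexity of $\operatorname{tr}\exp$ gives

$$
\operatorname{tr}e^{Z_{k-1}^+}\ge\operatorname{tr}P_k+\eta\langle\tilde H_k,P_k\rangle .
$$

We have $0\preceq12\eta D_k\preceq I$, and $e^{-x}\le1-x/2$ on $[0,1]$. The Golden–Thompson inequality, $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$, therefore gives

$$
\operatorname{tr}e^{Z_k^+}\le\operatorname{tr}P_k-6\eta\langle D_k,P_k\rangle .
$$

Subtracting and summing over $k$,

$$
\eta\sum_k\langle\tilde H_k+6D_k,P_k\rangle\le1-\operatorname{tr}e^{Z_K^+}\le-\lambda_{\max}(Z_K^+)\le-\langle Z_K^+,W^*\rangle .
$$

Expand $Z_K^+$, apply Lemma A.2, and use $1/\eta=156s$ and $\operatorname{tr}A_T\ge1$. $\blacksquare$

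*Proof (Theorem 4.2).* Feasibility and the rank bound hold by construction. All expectations below are finite, because $\|P_k\|\le e^{4\eta k}$.

We first compare the output with the potential. Let $B$ be the corrected point at step $T$, and put

$$
A^+=(I-\gamma H_T)A_T(I-\gamma H_T)=B+\gamma^2H_TA_TH_T .
$$

The function $\Phi_{t_T,A_T}$ is 3-Lipschitz in the trace norm, and $3\gamma\le1$. Theorem 3.1(a) and (6) give

$$
t_TF(A^+/t_T)\le\Phi_{t_T,A_T}(B)+3\gamma^2\langle H_T^2,A_T\rangle\le\Psi_T.
$$

The algorithm uses $\bar A=(I-\gamma\tilde H_T)(A_T-A_1)(I-\gamma\tilde H_T)$. The matrices $I-\gamma H_T$ and $I-\gamma\tilde H_T$ have norm at most $5/4$ and differ by at most $\sigma/16$. Hence $\|\bar A-A^+\|_{\rm tr}\le2+\frac\sigma6\operatorname{tr}A_T$. By (2),

$$
t_Tf(\bar X)\le\Psi_T+6+\tfrac\sigma2\operatorname{tr}A_T.\tag{8}
$$

Next we bound the potential. Let $\mathbb E_k$ denote expectation given everything before the draw of $z_k$. Apply Lemma A.1 to each term of $D_k$, and use $\|\tilde H_k+6D_k\|\le82$. This gives

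$$
\begin{aligned}
\mathbb E_k\big[z_k^\top(H_k+2D_k)z_k\big]
&\le\mathbb E_k\big[\langle\tilde H_k+6D_k,\tilde P_k\rangle+\sigma\|z_k\|^2\big]\\
&\le\mathbb E_k\big[\langle\tilde H_k+6D_k,P_k\rangle+\sigma\|z_k\|^2\big]+82\sigma.
\end{aligned}\tag{9}
$$

Also $\Psi_1\le f(0)+\frac32\sigma\le f^*+2$, and telescoping gives

$$
\sum_{k\le K}\langle\tilde H_k-H_{k+1},W^*\rangle\le6+\sigma K.\tag{10}
$$

Let $u=t_T-T=\sum_k(c_k-1)\ge0$. Sum Theorem 4.1 over $k$, and combine it with (8), (9), (10) and Lemma A.3:

$$
\mathbb E\big[t_T(f(\bar X)-f^*)+u\big]\le14+83\sigma T+\mathbb E\big[3\sigma\operatorname{tr}A_T+312s\log(d\operatorname{tr}A_T)\big].
$$

Since $\operatorname{tr}A_T\le2(T+u)$, the right side is at most

$$
14+89\sigma T+312s\log(2dT)+(6\sigma+312s/T)\,\mathbb Eu .
$$

The hypothesis on $K$ implies $K\ge628$, hence $\log(2dK)\ge7$ and $6\sigma+312s/T\le1/2$. Using $t_T\ge T$ and $f(\bar X)\ge f^*$, we conclude that

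$$
\mathbb Ef(\bar X)-f^*+\frac{\mathbb Eu}{2T}\le89\sigma+\frac{314s\log(2dT)}T\le\frac1\kappa.\tag{11}
$$

Undoing the normalization gives error at most $\epsilon$. The better mode has $s=\min\{200\kappa,\Delta+1\}$, which gives the stated order of $K$. $\blacksquare$

## Proof of Theorem 4.3

Run the algorithm for accuracy $\epsilon/4$, with the smallest admissible $K$.

**Slopes.** In the plain mode, $H_k$ and $D_k$ only require the entries of $A_k$ on the support of $\mathcal L$. They cost $O(N)$ per iteration.

In the corrective mode, maintain the blocks $(A_k)_{J_a}$ and their inverses by rank-one updates. This costs $O(\sum_a|J_a|^2)=O(N(\Delta+1))$ per iteration and yields $D_k$.

We next bound the condition number of (5). For $M=VA^{1/2}+A^{1/2}V^\top$ and $(a,b)=(i,m+j)$, Cauchy–Schwarz gives

$$
M_{ab}^2\le\frac{r_{ij}}\sigma\Big(\frac{\pi_b}{\pi_a}\|V_a\|^2+\frac{\pi_a}{\pi_b}\|V_b\|^2\Big),\qquad(\operatorname{tr}M)^2\le\frac{4r_0}\sigma\|V\|_F^2,
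$$

where $V_a$ is row $a$ of $V$. By (3),

$$
\sum_\Omega\frac{L_{ij}}{r_{ij}}(2M_{ab})^2+\frac{(\operatorname{tr}M)^2}{r_0}\le\frac{12}\sigma\|V\|_F^2.
$$

Thus (5) is $2\gamma$-strongly convex and $(2\gamma+12\gamma^2/\sigma)$-smooth, so its condition number is $O(\kappa)$. Accelerated gradient descent reduces the distance to the minimizer by a factor $\zeta\le1/2$ in $O(\sqrt\kappa\log(\kappa/\zeta))$ steps [Nesterov, 2004, Section 2.2].

Let $H^g$ be the second term of (4), which is constant, and start from $V=H^gA^{1/2}$. The gradient of (5) is $2\gamma(V-\nabla\Phi(B(V))A^{1/2})$. Every iterate therefore has the form $(H^g+E)A^{1/2}$, with $E$ symmetric and supported on the support of $\mathcal L$. We store only $E$.

A gradient evaluation needs the entries of $EA$ and $H^gA$ on that support. The former cost $O(\sum_a|J_a|^2)$ from the stored blocks. The latter are maintained with one product $H^gz_k$ per outer iteration.

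The initial distance to the minimizer $HA^{1/2}$ is at most $3\sqrt{\operatorname{tr}A}$. Since $A\succeq I/d$, distance $\sigma/\sqrt d$ ensures $\|H^g+E-H\|\le\sigma$. When $\operatorname{tr}A=O(T)$, a slope thus costs $\tilde O(N(\Delta+1)\sqrt\kappa)$.

**Atoms.** For $b>0$ and $0<\zeta\le1/2$, the function $e^{-x}$ can be approximated within $\zeta$ on $[0,b]$ by an explicit polynomial of degree $O(\sqrt{\max\{b,\log(1/\zeta)\}\log(1/\zeta)})$ [Sachdeva and Vishnoi, 2014, Theorem 4.1].

If $\operatorname{tr}P_k\le700T$, the spectrum of $Z_k$ lies in $[-\log d-2K/s,\ \log(700T)]$. This interval has length $\tilde O(\kappa)$. Approximating $e^{x/2}$ on it within $1/\mathrm{poly}(dT)$ gives a polynomial $p$ of degree $\tilde O(\sqrt\kappa)$ with $\|p(Z_k)^2-P_k\|_{\rm tr}\le\sigma$. We obtain $z_k$ by applying $p(Z_k)$ to a standard Gaussian vector. Each product with $Z_k$ costs $O(N)$.

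**Success probability.** Couple this implementation with one that uses the exact exponential whenever $\operatorname{tr}P_k>700T$. Theorem 4.2 applies to the latter. By (11), $\mathbb Eu\le2T$, so $\mathbb E\operatorname{tr}A_T\le6T$ and $\mathbb E\sum_k\operatorname{tr}P_k\le7T$.

By Markov's inequality, with probability at least $1-\frac1{100}-\frac1{100}-\frac14>\frac23$, the two runs coincide, $\operatorname{tr}A_T\le600T$, and the error is at most $\epsilon$. Multiply the cost per iteration by $K=\tilde O(s\kappa)$ and choose the cheaper mode. $\blacksquare$

## Proof of Theorem 5.1

We use a standard counting argument for sign patterns.

**Lemma A.4.** *There are constants $c_0\ge1$ and $c_1>0$ such that, for all large $R$, some symmetric $R\times R$ matrix $S$ with zero diagonal and off-diagonal entries $\pm1$ has the following properties. First, $\|S\|\le c_0\sqrt R$. Second, every $M\succeq0$ of rank at most $c_1R$ satisfies $S_{ij}M_{ij}\le0$ for at least a quarter of the pairs $i<j$.*

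*Proof.* Choose the $p=\binom R2$ signs independently and uniformly. For a suitable $c_0$, the norm bound holds with probability at least $1/2$ [Vershynin, 2018, Corollary 4.4.8].

By Warren [1968], $p$ polynomials of degree at most two in $v\le p$ real variables realize at most $(8ep/v)^v$ sign patterns in $\{\pm1\}^p$. Apply this to the off-diagonal entries of $YY^\top$, with $Y\in\mathbb R^{R\times\lfloor c_1R\rfloor}$. For small $c_1$ there are at most $e^{p/16}$ patterns.

By Hoeffding's inequality, a fixed pattern agrees with $S$ on more than $3p/4$ pairs with probability at most $e^{-p/8}$. For large $R$, a union bound gives an $S$ that meets the norm bound and has no such agreement. Zero entries cause no exception, since a small perturbation of $Y$ removes them and preserves all strict signs. $\blacksquare$

*Proof (Theorem 5.1).* Replacing $\Delta$ by $\min\{\Delta,\lfloor1/\epsilon\rfloor\}$, we may assume $\Delta\le1/\epsilon$. Let $c_2=(1184c_0^2)^{-2}$, and choose a prime

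$$
R\in\Big[\frac{c_2\Delta}{4\epsilon},\ \frac{c_2\Delta}{2\epsilon}\Big].
$$

For small $\epsilon_0$ such a prime exists, $R\ge\Delta+1$, and Lemma A.4 applies. The matrix

$$
\Sigma=\frac1R\Big(I+\frac S{c_0\sqrt R}\Big)
$$

is positive semidefinite and has trace one.

**The instance.** Index rows and columns by $(x,y,j)\in\mathbb F_R^2\times\{0,\dots,\Delta\}$. Thus $n=R^2(\Delta+1)=O(\epsilon^{-5})$. Write $a\sim b$ when $a\ne b$ and the two indices share $(x,y)$. Let $\Omega$ be the set of these ordered pairs, and put

$$
\|B\|_\Omega=\frac1\Delta\sum_{(a,b)\in\Omega}|B_{ab}|.
$$

The corresponding matrix $L$ has norm 1, so $\|B\|_\Omega\le\|B\|_{\rm tr}$.

Assign $(x,y,j)$ to the class $x+jy\in\mathbb F_R$. Each class has $R(\Delta+1)$ members. Let the columns of $\Gamma\in\mathbb R^{n\times R}$ be the normalized class indicators, so that $C=\Gamma\Gamma^\top$ is an orthogonal projection. For $j\ne j'$, the map $(x,y)\mapsto(x+jy,x+j'y)$ is a bijection. Consequently,

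$$
\|\Gamma M\Gamma^\top\|_\Omega=\frac1R\sum_{i,j}|M_{ij}|\qquad\text{for all }M\in\mathbb R^{R\times R}.\tag{12}
$$

Set $X^*=\Gamma\Sigma\Gamma^\top$ and

$$
f(X)=1-\langle C,X\rangle+\|X-X^*\|_\Omega .
$$

Assumption 2.1 holds with $\delta=1$ and $\Lambda=2$. On the unit ball $\langle C,X\rangle\le1$, so $f^*=f(X^*)=0$.

**Approximate solutions are nearly constant on classes.** Suppose a feasible $X$ has $f(X)\le\epsilon$ and rank $r\le c_1R$. Factor it as $X=UV^\top$, with $r$ columns and $\|U\|_F,\|V\|_F\le1$. Let $Y=CV$.

Then $\langle U,Y\rangle=\langle C,X\rangle\ge1-\epsilon$, so $1-\epsilon\le\|Y\|_F\le1$. It follows that $E_1=U-Y$ and $E_2=V-Y$ satisfy $\|E_1\|_F^2,\|E_2\|_F^2\le2\epsilon$.

Put $\mu=\|YY^\top-X^*\|_\Omega$. We have $YY^\top=\Gamma M\Gamma^\top$ for some $M\succeq0$ of rank at most $r$. Lemma A.4 and (12) give

$$
\mu\ge\frac1R\cdot\frac{R(R-1)}4\cdot\frac1{c_0R^{3/2}}\ge\frac1{8c_0\sqrt R}.\tag{13}
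$$

Also $\|X^*\|_\Omega\le2/\sqrt R$ by (12). Hence $\|YY^\top\|_\Omega\le17c_0\mu$.

**The remainders cannot repair the error.** For any $E\in\mathbb R^{n\times r}$, with subscripts denoting rows,

$$
\sum_{b\sim a}|\langle E_a,Y_b\rangle|\le\|E_a\|\Big(\sum_{b,b'\sim a}|\langle Y_b,Y_{b'}\rangle|\Big)^{1/2}.
$$

Each index has $\Delta$ neighbors, and each pair in $\Omega$ has $\Delta-1$ common neighbors. No other pair of distinct indices has any. Summing over $a$ and applying Cauchy–Schwarz gives

$$
\|EY^\top\|_\Omega\le\|E\|_F\big(1/\Delta+\|YY^\top\|_\Omega\big)^{1/2}.
$$

Now $X=YY^\top+E_1Y^\top+YE_2^\top+E_1E_2^\top$, while $\|X-X^*\|_\Omega\le\epsilon$ and $\|E_1E_2^\top\|_\Omega\le2\epsilon$. Therefore

$$
\mu\le3\epsilon+2\sqrt{2\epsilon}\,\sqrt{1/\Delta+17c_0\mu}\le3\epsilon+3\sqrt{\epsilon/\Delta}+\frac\mu2+68c_0\epsilon .
$$

Since $\epsilon\le\sqrt{\epsilon/\Delta}$, we obtain $\mu\le148c_0\sqrt{\epsilon/\Delta}$. Together with (13), this forces $R\ge c_2\Delta/\epsilon$, contrary to the choice of $R$. Every feasible $\epsilon$-minimizer thus has rank greater than $c_1R\ge c_1c_2\Delta/(4\epsilon)$. $\blacksquare$
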